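\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Loss in Privacy\\ due to Dependency in Gaussian Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudonyms offer little protection once a data trace is long enough to be matched to its owner's statistics. Takbiri et al.\ showed that, among $n$ users with Gaussian traces and known correlations, a member of a group of $s$ correlated users is identified from $n^{\frac{4}{s(s+1)}+\alpha}$ samples. We give a short proof of this theorem. We condition on the traces outside the target's group and use only the randomness of that group's own parameters, so that neither the dependency graph nor the parameters of the other users have to be recovered. For a connected group with $e$ edges, the proof shows that any $m\gg n^{2/(s+e)}$ samples suffice. For a complete group, which is the case the original proof treats, this is the original theorem without the factor $n^\alpha$. We also show that $n^{2/(s+e)}$ cannot be lowered, so the original exponent does not extend to incomplete groups.
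\end{abstract}

\section{Introduction}
\label{intro}
Connected devices report long sequences of measurements about their owners. A common safeguard is anonymization, in which names are replaced by pseudonyms that are redrawn every $m$ samples. An adversary who knows how each user typically behaves can try to undo it by statistical matching. Since frequent changes of pseudonym make a service less useful, one wants to know how large $m$ can be, in terms of the number $n$ of users, before matching succeeds.

In \cite{montazeri}, this question is answered for independent users with discrete traces, and independent Gaussian users are considered in \cite{li}. In \cite{dependent}, users with discrete traces form dependent groups, and the adversary exploits the graph of dependencies. In \cite{source}, Takbiri, Soltani, Goeckel, Houmansadr, and Pishro-Nik consider Gaussian traces whose correlations are also known. Their main result \cite[Theorem~1]{source} is that a user in a group of size $s$ has no privacy if $m=cn^{\frac{4}{s(s+1)}+\alpha}$ with $c,\alpha>0$. The proof reconstructs the whole graph, separates the true parameters of the target's group from those of every other group of its size, and shows that all of these groups are estimated accurately at once. It relies on high moments and the Marcinkiewicz--Zygmund inequality. We know of no simpler proof; the later work \cite{learning} follows the same plan and invokes the reconstruction lemma of \cite{source}.

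In this paper, we show that the other groups need not be analyzed at all. Whatever their traces are, they give the adversary only $O(n)$ false candidates. These are independent of the target group's parameter vector, and a random vector with a bounded density is unlikely to fall very near any of $O(n)$ given points. Beyond this observation, the proof uses the law of large numbers, Chebyshev's inequality, and the tail of a normal variable.

One point about the statement needs care. Groups in \cite{source} are only required to be connected, but the proof there treats all $\binom{s}{2}$ correlations in the target's group as continuous random variables, which means that this group is complete. We prove the theorem in that case, with no restriction on the other groups. For every incomplete connected group, we show that the stated exponent is false in general, and the same short proof gives the correct one.

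The attack itself, which thresholds empirical dependence and then matches parameters within a small cube, is essentially that of \cite{dependent,source}, where the volume of the cube also determines the exponent. Taking components of a thresholded covariance or correlation matrix is standard \cite{mazumder,saha}, and our use of independence is in the spirit of the random coding argument \cite[Ch.~7]{cover}. The scale $n^{-1/d}$ is familiar from matching random points in $\mathbb{R}^d$ \cite{kunisky,schwengber}; in \cite{schwengber}, lower bounds come from pairs of nearby points, as ours does.

Section~\ref{framework} fixes the model, and Section~\ref{anon} contains the proofs. Section~\ref{discussion} compares them with earlier work, and Section~\ref{conclusion} concludes.

\section{Framework}
\label{framework}
We use the setting of \cite{source}. Each user $u\in\{1,\dots,n\}$ generates a trace $\bX_u=[X_u(1),\dots,X_u(m)]^T$. A uniformly random permutation $\Pi$, independent of everything else, assigns the pseudonyms, and the adversary sees $\bY_1,\dots,\bY_n$, where $\bY_{\Pi(u)}=\bX_u$.

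\subsection{Models and Metrics}
\textit{Data Points Model:}
Given the parameters, the vectors $[X_1(k),\dots,X_n(k)]$, $k=1,\dots,m$, are i.i.d.\ $\mathcal{N}(\boldsymbol{\mu},\boldsymbol{\Sigma})$, with $\Sigma_{uu}=\sigma^2>0$ for all $u$. The means $\mu_u$ are drawn from a density $f_\mu$. For each edge $(u,u')$ of a given graph $G$, a mixed moment $\mu_{uu'}$ is drawn from a density $g_\mu$, and $\Sigma_{uu'}=\mu_{uu'}-\mu_u\mu_{u'}$. All other off-diagonal entries are zero. The draws are independent, both densities are at most $\delta_2$, and, as in \cite{source}, the draws are assumed to give a valid covariance matrix.

\textit{Association Graph:}
The connected components of $G$ are called groups. The target is user $1$, whose group $G_1=(V_1,E_1)$ has $V_1=\{1,\dots,s\}$. The graph $G_1$, the two densities, and $\sigma$ stay fixed as $n\to\infty$; the other groups are arbitrary. Put $d=s+|E_1|$, and define the \emph{profile} of group $1$ as
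\[
\bP=\big[(\mu_u)_{u\in V_1},\ (\Sigma_{uu'})_{(u,u')\in E_1}\big]\in\mathbb{R}^d .
\]
The model has the following two properties.
\begin{itemize}
\item[(A)] $\bP$ has a density bounded by a constant $K$. Indeed, given the means, the covariances are shifts of independent draws from $g_\mu$, so $K=\delta_2^d$ works.
\item[(B)] $(\bP,\bX_1,\dots,\bX_s)$ is independent of $(\bX_{s+1},\dots,\bX_n)$. Indeed, different groups have independent parameters, and $\boldsymbol{\Sigma}$ is block diagonal.
\end{itemize}
One could instead enforce validity by conditioning each block of $\boldsymbol{\Sigma}$ to be positive semidefinite. This only changes $K$, and the proofs below are unaffected.

\textit{Adversary Model:}
The adversary is given $G$, $\boldsymbol{\mu}$, and $\boldsymbol{\Sigma}$, but not $\Pi$. Probabilities are over the parameters, the data, and $\Pi$, and ``with high probability'' means with probability tending to $1$ as $n\to\infty$.

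\begin{define}[\cite{source}]
User $1$ has \emph{no privacy} at time $k$ if the adversary has an estimate of $X_1(k)$ whose probability $\PP_e(1)$ of differing from $X_1(k)$ tends to $0$ as $n\to\infty$.
\end{define}

\section{Impact of Known Correlations on Privacy under Anonymization}
\label{anon}
The statistics below depend on the traces and not on their labels, so in the analysis we index each trace by its owner. Let $\widetilde\mu_u$ be the average of the entries of $\bX_u$, let $\bZ_u=\bX_u-\widetilde\mu_u\one$, and let
\[
\widetilde\Sigma_{uv}=\frac{\langle\bZ_u,\bZ_v\rangle}{m-1},\qquad
\widetilde\rho_{uv}=\frac{\langle\bZ_u,\bZ_v\rangle}{\|\bZ_u\|\,\|\bZ_v\|}.
\]
Take the tolerance $\Delta_n=m^{-1/4}n^{-1/(2d)}$, so that
\begin{equation}
\label{delta}
m\Delta_n^2=\Big(\frac{m}{n^{2/d}}\Big)^{1/2},\qquad
n\Delta_n^d=\Big(\frac{m}{n^{2/d}}\Big)^{-d/4}.
\end{equation}

The adversary forms the graph $\widetilde G$ that joins two traces $u,v$ when $|\widetilde\rho_{uv}|>m^{-1/4}$. A \emph{candidate} is an ordering $T=(t_1,\dots,t_s)$ of a connected component with exactly $s$ vertices. It \emph{matches} if its empirical profile
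\[
\widetilde\bP_T=\big[(\widetilde\mu_{t_u})_{u\in V_1},\ (\widetilde\Sigma_{t_ut_{u'}})_{(u,u')\in E_1}\big]
\]
satisfies $\|\widetilde\bP_T-\bP\|_\infty\le\Delta_n$. The adversary picks any matching candidate and attributes its first trace to user $1$.

First, we show that group $1$ stands apart in $\widetilde G$. We make no claim about the rest of this graph.

\begin{lem}
\label{isolate}
If $m\ge n^\lambda$ for some $\lambda>0$, then $V_1$ is a component of $\widetilde G$ with high probability.
\end{lem}

\begin{proof}
By (A), the covariances on $E_1$ are almost surely nonzero. The law of large numbers, applied given $\bP$, therefore shows that with high probability $\widetilde G$ contains the connected graph $G_1$ and $\|\bZ_u\|\ge\sigma\sqrt m/2$ for all $u\le s$.

It remains to exclude edges $(u,v)$ with $u\le s<v$. Since $\bZ_v$ is orthogonal to $\one$,
\[
\|\bZ_u\|\,\widetilde\rho_{uv}=\big\langle \bX_u-\mu_u\one,\ \bZ_v/\|\bZ_v\|\big\rangle .
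\]
By (B), given $\bP$ and $\bX_v$, the right-hand side is $\mathcal{N}(0,\sigma^2)$. On the event above, an edge requires its absolute value to exceed $\sigma m^{1/4}/2$. The probability that this happens for some pair is at most $2sn\,e^{-\sqrt m/8}\to0$.
\end{proof}

Next, we dispose of all the other users at once. This is the step that shortens the proof.

\begin{lem}
\label{outside}
The probability that some candidate disjoint from $V_1$ matches is at most $K(s-1)!\,n(2\Delta_n)^d$.
\end{lem}

\begin{proof}
Such a candidate is also a candidate of the graph $\widetilde G-V_1$ obtained by deleting $V_1$. Condition on $\bX_{s+1},\dots,\bX_n$. This fixes $\widetilde G-V_1$, its at most $s!\,n/s$ candidates, and their empirical profiles. A match requires $\bP$ to lie in one of the cubes of side $2\Delta_n$ centered at these profiles. By (A) and (B), the conditional density of $\bP$ is still at most $K$, so each cube has probability at most $K(2\Delta_n)^d$.
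\end{proof}

The main theorem now follows.

\begin{thm}
\label{main}
If $m/n^{2/d}\to\infty$, where $d=s+|E_1|$, then user $1$ has no privacy at time $k$. In particular, if $G_1$ is complete, this holds for $m=cn^{\frac{4}{s(s+1)}+\alpha}$ with any $c,\alpha>0$.
\end{thm}

\begin{proof}
By \eqref{delta}, $m\Delta_n^2\to\infty$ and $n\Delta_n^d\to0$. Let $T_0=(1,\dots,s)$. Given $\bP$, the coordinates of $\widetilde\bP_{T_0}$ are unbiased for those of $\bP$. A sample mean has variance $\sigma^2/m$, and a Gaussian sample covariance has variance $(\sigma^4+\Sigma_{uu'}^2)/(m-1)\le2\sigma^4/(m-1)$. Chebyshev's inequality gives
\[
\PP\big(\|\widetilde\bP_{T_0}-\bP\|_\infty>\Delta_n\big)
\le\frac{d\,(\sigma^2+2\sigma^4)}{(m-1)\Delta_n^2}\to0 .
\]
Together with Lemmas~\ref{isolate} and~\ref{outside}, this shows that, with high probability, $T_0$ is a matching candidate and every matching candidate $T$ is an ordering of $V_1$. Then $\widetilde\mu_{t_1}$ is within $\Delta_n$ of $\mu_1$ because $T$ matches, and within $\Delta_n$ of $\mu_{t_1}$ because $T_0$ matches. But $\mu_1,\dots,\mu_s$ are almost surely distinct and $\Delta_n\to0$, so with high probability they are more than $2\Delta_n$ apart. Hence $t_1=1$, and the $k$th entry of the chosen trace is $X_1(k)$. If $G_1$ is complete, then $d=s(s+1)/2$, which gives the last statement.
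\end{proof}

The same argument yields the second result of \cite{source}, in which the correlations are withheld from the adversary.

\begin{thm}
\label{means}
If the adversary knows only $G$ and the means, and $m/n^{2/s}\to\infty$, then user $1$ has no privacy at time $k$.
\end{thm}

\begin{proof}
Keep only the $s$ means in $\bP$ and $\widetilde\bP_T$, and take $d=s$. Lemma~\ref{isolate} does not involve matching. The proofs of Lemma~\ref{outside} and Theorem~\ref{main} apply as written.
\end{proof}

Finally, we show that the condition in Theorem~\ref{main} has the right order. This is not needed for the results above; it shows that completeness cannot be dropped from the last statement of Theorem~\ref{main}. The proof is Le Cam's two-point method \cite[Ch.~2]{tsybakov}.

\begin{thm}
\label{converse}
Suppose that $G$ consists of $n/s$ copies of $G_1$ and that $m/n^{2/d}\to0$. Then every estimate of $X_1(k)$ satisfies $\liminf_{n\to\infty}\PP_e(1)\ge1/2$.
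\end{thm}

\begin{proof}
Now \eqref{delta} gives $m\Delta_n^2\to0$ and $n\Delta_n^d\to\infty$. The profiles of the groups are i.i.d.\ with some density $p$. Let $Q_x$ be the law of one sample of a group with profile $x$. Condition on $\bP=x$. Almost surely, $x$ is a Lebesgue point of $p$ with $p(x)>0$. Also, $Q_x$ is almost surely nondegenerate, since the determinant of its covariance matrix is a nonzero polynomial in $x$.

Each other group independently has its profile within $\Delta_n$ of $x$, in the maximum norm, with probability $(1+o(1))p(x)(2\Delta_n)^d$. So with high probability some group does. Fix all the profiles on this event, choose such a group, and call its profile $y$. The divergence $D(Q_x\|Q_y)$ is smooth in $y$ near $x$ and has its minimum $0$ at $y=x$, so it is at most $C_x\Delta_n^2$ for large $n$. By Pinsker's inequality, the total variation distance between $Q_x^{\otimes m}$ and $Q_y^{\otimes m}$ is at most $\varepsilon_n=(C_xm\Delta_n^2/2)^{1/2}\to0$.

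Let $\omega$ be the permutation that exchanges corresponding users of the two groups. For any $\pi$, the laws of the observations under $\Pi=\pi$ and $\Pi=\pi\circ\omega$ differ only by an exchange of these two factors, so they are within $2\varepsilon_n$ in total variation. The correct answer is $Y_{\pi(1)}(k)$ in the first case and $Y_{\pi(\omega(1))}(k)$ in the second, and these numbers are almost surely different. Hence the two probabilities of success sum to at most $1+2\varepsilon_n$. Averaging over $\pi$ and the other profiles gives an error probability of at least $1/2-o(1)$ for almost every $x$. Fatou's lemma completes the proof.
\end{proof}

\section{Discussion}
\label{discussion}
The critical length $n^{2/d}$ is set by the number $d$ of random parameters of the group. It is $n^2$ for an isolated user, $n^{2/(2s-1)}$ for a tree, and $n^{\frac{4}{s(s+1)}}$ for a complete group.

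For a concrete instance of Theorem~\ref{converse}, let $f_\mu$ and $g_\mu$ be uniform on $[0,1]$ and let $\sigma^2=s$. Then $\boldsymbol{\Sigma}$ is always strictly diagonally dominant, and every assumption of \cite{source} holds. If $G_1$ is incomplete, then $2/d>\frac{4}{s(s+1)}$, so the conclusion of \cite[Theorem~1]{source} fails for small $\alpha$. For example, on paths with three vertices it would give no privacy at $m=n^{1/3+\alpha}$, whereas the error probability is at least $1/2-o(1)$ for every $\alpha<1/15$.

Compared with \cite{source}, the proof of Theorem~\ref{main} omits three things: the reconstruction of $G$, the separation of the true profiles of different groups, and the simultaneous estimation of all those profiles. Only $d$ statistics have to be accurate to within $\Delta_n$, which is why Chebyshev's inequality suffices and no factor $n^\alpha$ is lost. The other traces enter only through (B). They could even be non-Gaussian and arbitrarily dependent on one another, with $\widetilde\rho_{uv}$ set to $0$ for a constant trace.

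Avoiding reconstruction also avoids a difficulty with weak edges. In the instance above with $s=2$, each pair has $|\Sigma_{uu'}|\le m^{-1/5}/2$ with probability of order $m^{-1/5}$. If $m=n^\lambda$ with $0<\lambda<5$, such a pair exists with high probability. By Chebyshev's inequality, the test in \cite[Lemma~1]{source}, whose threshold is $m^{-1/5}$, then misses its edge with high probability. Errors of this kind are harmless in Lemma~\ref{outside}, which counts components whether or not they are true groups.

\section{Conclusion}
\label{conclusion}
We have given a short proof that known correlations defeat the anonymization of Gaussian traces. The target's group separates from the other users, its $d$ parameters are estimated to within order $m^{-1/2}$, and the remaining traces supply only $O(n)$ points that are independent of those parameters. Privacy is therefore lost once $m\gg n^{2/d}$. This recovers the theorem of \cite{source} for complete groups and gives the correct exponent for every connected group.

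\end{document}
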